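\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\deb}{\rightharpoonup}
\newcommand{\pical}{\mathcal{P}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\DeclareMathOperator{\spt}{spt}

\title[Transport and Concentration with Singular Interactions]{Transport and Concentration Problems with Singular Interaction Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimizers of the squared Wasserstein distance from a bounded density plus an attractive interaction energy. They are known to be bounded for $C^2$ kernels. We show that an upper bound in $L^d$ on the Laplacian of the kernel is enough, and that this is sharp. We then pass to kernels with a cusp $|x-y|^a$, $0<a<1$, where first order conditions no longer suffice, and prove that every minimizer consists of finitely many isolated atoms and a bounded density. This holds for all such $a$ in dimension $d\geq3$, and in the plane when $a>2/3$ or $a$ is small.
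\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

The purpose of this paper is to describe the singularities that an attractive interaction can create when it competes with a transport cost. We consider the problem
$$\min_{\nu\in\pical(\Omega)}\F^{\mu}(\nu):=\frac12W_2^2(\mu,\nu)+G(\nu),\qquad G(\nu)=\iint k(x-y)\,\nu(dx)\nu(dy),$$
where $\Omega\subset\R^d$ is compact and convex, $\mu$ is a given probability measure with bounded density, and $k(z)$ is a nondecreasing function of $|z|$. In urban planning $\mu$ describes the residents and $\nu$ the services. One may also let $\mu$ vary and minimize $\F(\mu,\nu)=\F^\mu(\nu)+F(\mu)$, where $F$ penalizes crowding.

Santambrogio proved in \cite{San} that, if $k(z)=V(|z|^2)$ with $V\in C^2$ and $V'>0$, every minimizer of $\F^\mu$ has a bounded density. Such a kernel is at most quadratic at the origin, which rules out costs that are linear or concave in the distance. Our model for the missing cases is
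\begin{equation}\label{kernel}
k(z)=V(|z|^2)+\lambda|z|^a,\qquad V\in C^2([0,+\infty[),\quad V'\geq0,\quad\lambda>0.
\end{equation}
For $d\geq2$ we find three behaviours:
\begin{itemize}
\item if $a>1$ every minimizer has a bounded density, and the same holds for any kernel with $\Delta k\leq K\in L^d_{loc}$, see Theorem \ref{bounded} ({\it subcritical});
\item if $a=1$ every minimizer has finitely many atoms and a locally bounded density away from them, see Remark \ref{critical} ({\it critical});
\item if $0<a<1$ every minimizer has the form
$$\nu=\sum_{i=1}^Nm_i\delta_{x_i}+v\cdot\lcal^d,\qquad v\in L^\infty(\Omega),$$
with a vacuum around each atom and with bounds depending only on $\Omega$, $k$ and $\|\mu\|_\infty$, see Theorem \ref{princ} ({\it cusp}).
\end{itemize}
The last statement is our main result. We prove it for every $a\in\,]0,1[$ when $d\geq3$. When $d=2$ we prove it for $a>2/3$ and for $a<a_0$, where $a_0>0$ is an absolute constant, and we leave the planar range $a_0\leq a\leq2/3$ open.

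The first two cases only use the first order optimality condition, but the third one cannot follow from it. Indeed, Theorem \ref{equil} exhibits solutions of that condition which have no atoms and an unbounded density. To exclude such profiles we compare $\nu$ with the measures obtained by collapsing a ball to its center, and we sum the resulting inequalities over all radii with suitable weights.

The problem in \cite{San} continued the study of the models of \cite{ButSan} and \cite{CarSan}. Its first order condition was later read as a Cournot-Nash equilibrium condition by Blanchet and Carlier, who use in \cite{BlaCar} a density bound of the same kind for smooth convex interactions. Minimizing $\F^\mu$ also amounts to one step of the JKO scheme for the aggregation equation. In that setting $L^\infty$ estimates were obtained by Carrillo and Santambrogio \cite{CarrSan} for Keller-Segel systems with small time steps, and by Di Marino and Santambrogio \cite{DiMSan} for potentials with Laplacian bounded above and, in presence of an entropy term, for Lipschitz kernels. Here there is neither diffusion nor a small parameter. For $k(z)=\lambda|z|$ the problem is the continuous sum-of-norms clustering of Dunlap and Mourrat \cite{DunMou}. They show that each cluster lies in a ball with radius proportional to its mass, which for bounded $\mu$ already limits the number of atoms in that case. Mass rearrangements were used to describe the support of minimizers of repulsive-attractive energies, without transport term, in \cite{BCLR} and \cite{CFP}. We know of no earlier structure theorem for the minimizers of $\F^\mu$ with $a<1$ and $d\geq2$.

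\section{Preliminaries on Transport Plans}\label{sec2}

We fix here the notation and the few facts on optimal transport that we need, for which we refer to \cite{villani}. The set $\Omega\subset\R^d$ is compact and convex, with nonempty interior and diameter $D$. Balls $B_r(x)$ are open, and $B_r=B_r(0)$. Double integrals are taken with respect to $\nu\otimes\nu$ when no measure is indicated.

\begin{defi}
A {\it kernel} is a function $k(z)=w(|z|)$ on $\R^d$, with $w$ continuous and nondecreasing on $[0,+\infty[$.
\end{defi}

\begin{defi}
For $\mu,\nu\in\pical(\Omega)$, the number $W_2^2(\mu,\nu)$ is the least value of $\int|x-\xi|^2\,d\gamma(x,\xi)$ among the measures $\gamma\in\pical(\Omega\times\Omega)$ with first marginal $\nu$ and second marginal $\mu$. A measure realizing this value is an {\it optimal plan}.
\end{defi}

Optimal plans exist, and $W_2$ is a distance inducing the weak topology on the compact set $\pical(\Omega)$. A plan concentrated on the graph of the gradient of a convex function is optimal between its marginals.

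In particular $(\mu,\nu)\mapsto\F^\mu(\nu)$ is continuous for every kernel. Hence minimizers exist, and the set
$$\scal_M=\left\{\nu\in\pical(\Omega)\,:\,\nu\text{ minimizes }\F^\mu\text{ for some }\mu\in\pical(\Omega),\ \mu\leq M\lcal^d\right\}$$
is weakly compact. Whenever $\nu\in\scal_M$ is given, $\mu$ denotes a corresponding datum, $\gamma$ an optimal plan, and
$$\Phi(x)=\frac12|x|^2+2\,k*\nu(x),\qquad x\in\R^d.$$
The next observation allows us to forget the boundary of $\Omega$.

\begin{lem}\label{free}
If $\nu\in\scal_M$, then $\gamma$ minimizes
$$J(\gamma')=\frac12\int|x-\xi|^2\,d\gamma'+G\big((\pi_1)_\sharp\gamma'\big)$$
among all compactly supported $\gamma'\in\pical(\R^d\times\Omega)$ with second marginal $\mu$.
\end{lem}
\begin{proof}
The projection onto $\Omega$ is $1$-Lipschitz and fixes $\Omega$, so applying it to the first variable does not increase $J$. If $\nu'\in\pical(\Omega)$ is the projected first marginal, then $J(\gamma')\geq\F^\mu(\nu')\geq\F^\mu(\nu)=J(\gamma)$.
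\end{proof}

\section{Optimality Conditions for Non-Smooth Interactions}\label{sec3}

We begin with the first order condition of \cite{San}, written on the whole space, and we draw from it an estimate on the mass of balls.

\begin{teo}\label{optimality}
If $\nu\in\scal_M$, then
\begin{equation}\label{first}
\Phi(x')\geq\Phi(x)+\xi\cdot(x'-x)\qquad\text{for all }(x,\xi)\in\spt\gamma,\ x'\in\R^d.
\end{equation}
\end{teo}
\begin{proof}
Let $S(x,\xi)=(x',\xi)$ and let $E$ be a Borel set. By Lemma \ref{free}, the right derivative of $J\big(\gamma+tS_\sharp(\gamma|_E)-t\gamma|_E\big)$ at $t=0$ is nonnegative. This derivative is $\int_E[\Phi(x')-\Phi(x)-\xi\cdot(x'-x)]\,d\gamma$. We conclude because $E$ is arbitrary and the integrand is continuous.
\end{proof}

The following lemma is the classical bound of a Monge-Amp\`ere measure by the oscillation of its potential. We put
$$\acal(x_0,r)=\frac1{|B_r|}\int_{B_r(x_0)}\Phi\,d\lcal^d-\Phi(x_0).$$

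\begin{lem}\label{ball}
If $\nu\in\scal_M$, $x_0\in\spt\nu$ and $r>0$, then $\acal(x_0,2r)\geq0$ and
$$\nu(B_r(x_0))\leq C_dM\big(\acal(x_0,2r)/r\big)^d.$$
\end{lem}
\begin{proof}
Choose $\xi_0$ with $(x_0,\xi_0)\in\spt\gamma$. The function $\tilde\Phi(x')=\Phi(x')-\Phi(x_0)-\xi_0\cdot(x'-x_0)$ is nonnegative, and its mean on $B_{2r}(x_0)$ is $\acal(x_0,2r)$. If $(x,\xi)\in\spt\gamma$ and $x\in B_r(x_0)$, then \eqref{first} gives
$$\tilde\Phi(x')\geq\big[(\xi-\xi_0)\cdot(x'-x)\big]^+\geq\big[(\xi-\xi_0)\cdot(x'-x_0)-r|\xi-\xi_0|\big]^+.$$
Averaging in $x'$ we get $|\xi-\xi_0|\leq C_d\acal(x_0,2r)/r$. So $\gamma$ sends all the mass of $B_r(x_0)$ into a closed ball of this radius, and we use $\mu\leq M\lcal^d$.
\end{proof}

This is enough for the subcritical case.

\begin{teo}\label{bounded}
Let $d\geq1$ and let $k$ be a kernel such that $\Delta k\leq K$ in distributions, with $K\in L^d_{loc}(\R^d)$. Then every $\nu\in\scal_M$ has a density bounded by a constant depending only on $d$, $D$, $K$ and $M$.
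\end{teo}
\begin{proof}
Replace $K$ by $K^+1_{B_{D+1}}\in L^d(\R^d)$. Then $\Delta\Phi\leq f:=d+2K*\nu$ at distance less than $1$ from $\Omega$, and $f\in L^d_{loc}$. For a smooth function, the derivative in $s$ of the mean on $\partial B_s$ is $s/d$ times the mean of the Laplacian on $B_s$. By H\"older's inequality and mollification we get $\acal(x_0,r)\leq C_dr\|f\|_{L^d(B_r(x_0))}$ for $x_0\in\Omega$ and $r<1$. If $B_r(x)$ contains a point $x_0\in\spt\nu$, we apply Lemma \ref{ball} to $B_{2r}(x_0)$. Hence
$$\nu(B_r(x))\leq C_dM\int_{B_{5r}(x)}f^d\,d\lcal^d\qquad\text{for all }x\in\R^d,\ r<1/4.$$
Dividing by $|B_r|$ and letting $r\to0$ in distributions, we find $\nu=v\cdot\lcal^d$ with $v^{1/d}\leq Af$, where $A$ depends only on $d$ and $M$.

We conclude by the truncation device of Brezis and Kato \cite{BreKat}. Choose $n$ with $2A\|(K-n)^+\|_{L^d}\leq1/2$ and set $Tg=2A(K-n)^+*(v^{1-1/d}g)$. Since $\int v=1$, the inequalities of Young and H\"older show that the positive operator $T$ has norm at most $1/2$ both on $L^d$ and on $L^\infty$. The function $g=v^{1/d}\in L^d$ satisfies $g\leq A(d+2n)+Tg$. By iteration $g\leq2A(d+2n)+T^ig$ for every $i$, and $T^ig\to0$ in $L^d$.
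\end{proof}

Theorem \ref{bounded} contains the main theorem of \cite{San} and covers \eqref{kernel} for $a>1$. From now on $d\geq2$ and $k$ is given by \eqref{kernel} with $0<a\leq1$. We set
$$\alpha=\frac a2,\qquad\kappa=\frac{d+a-2}{d-1},$$
\begin{equation}\label{defh}
h(x,r)=\int\max(r,|y-x|)^{a-2}\,\nu(dy)=(2-a)\int_r^\infty\nu(B_t(x))\,t^{a-3}\,dt,
\end{equation}
and $H=1+\lambda h$. Smallness of $r^\kappa H$ at a single scale implies regularity.

\begin{lem}\label{epsreg}
There is $C_0$, depending only on $\Omega$, $V$ and $a$, with the following property. If $\nu\in\scal_M$, $0<r\leq1$ and
\begin{equation}\label{small}
C_0\lambda M\big(r^\kappa H(x,r)\big)^{d-1}<1
\end{equation}
for all $x$ in an open set $U$, then $\nu\leq C_0M(1+\lambda r^{a-2})^d\lcal^d$ on $U$.
\end{lem}
\begin{proof}
By Jensen's inequality the mean of $|\cdot|^a$ on $B_t(z)$ is at most
$$(|z|^2+t^2)^\alpha\leq|z|^a+t^2\max(t,|z|)^{a-2}.$$
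So $\acal(x_0,t)\leq Ct^2H(x_0,t)$ for $x_0\in\Omega$ and $t\leq4$. If $x_0\in B_t(x)\cap\spt\nu$, then $H(x_0,4t)\leq4H(x,t)$. Lemma \ref{ball}, applied to $B_{2t}(x_0)$, gives
\begin{equation}\label{massH}
\nu(B_t(x))\leq CMt^dH(x,t)^d\qquad\text{for all }x\in\R^d,\ t\leq1.
\end{equation}
By \eqref{defh} this implies $\partial_t\big(H^{1-d}\big)\leq C\lambda Mt^{d+a-3}$ for a.e. $t\leq1$, whence
$$H(x,t)^{1-d}\geq H(x,r)^{1-d}-C'\lambda Mr^{d+a-2}\qquad\text{for }t\leq r.$$
If $C_0\geq2C'$ and $x\in U$, we deduce $H(x,t)\leq2H(x,r)\leq2(1+\lambda r^{a-2})$ for all $t\leq r$. We insert this into \eqref{massH} and let $t\to0$.
\end{proof}

\begin{rem}\label{critical}
If $a=1$, then $\kappa=1$ and $rH(x,r)\to\lambda\nu(\{x\})$ as $r\to0$. Since $H$ is continuous in $x$, the density is bounded near any point where $C_0\lambda^dM\nu(\{x\})^{d-1}<1$. Thus there are finitely many atoms, and the density is locally bounded away from them. Notice also that, for any $a\leq1$ and $d\geq2$, condition \eqref{small} holds everywhere with $r=1$ when $\lambda$ is small in terms of $M$ and $C_0$. In that case all minimizers are bounded.
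\end{rem}

\section{Optimality Conditions for the Cusp Case}\label{sec4}

In this section $0<a<1$. Our goal is to prove that every point which is not an atom satisfies \eqref{small} at some scale, and then to study the atoms. We need two more optimality conditions.

Put $\nabla k(0)=0$. For every Lipschitz map $\zeta:\Omega\to\R^d$ and every $\nu\in\scal_M$ we have
\begin{equation}\label{inner}
\int\zeta(x)\cdot(x-\xi)\,d\gamma+\iint\nabla k(x-y)\cdot(\zeta(x)-\zeta(y))=0.
\end{equation}
To see this, move $x$ to $x+t\zeta(x)$ in Lemma \ref{free} and differentiate at $t=0$. For small $|t|$ the difference quotients of the singular term are dominated by $C|x-y|^a$.

For the second condition we place the origin at any point of $\Omega$ and define
$$\Theta(t,u)=1-(1-\alpha)u^\alpha-\alpha(1-t)u^{\alpha-1}.$$
Given a function $\chi$ of the radius, let $Q_\chi$ be the symmetric function which vanishes on the diagonal and, for $|x|\leq|y|$ and $x\neq y$, equals
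$$Q_\chi(x,y)=\big(\chi(|x|)-\chi(|y|)\big)|y|^a\,\Theta\Big(\frac{|x|^2}{|y|^2},\frac{|x-y|^2}{|y|^2}\Big)-(1-a)\chi(|y|)|x-y|^a.$$

\begin{lem}\label{collapse}
There is $\Lambda$, depending only on $\Omega$ and $k$, such that
$$\iint Q_\chi\geq-\Lambda\int\chi(|x|)|x|^2\,d\nu$$
for all $\nu\in\scal_M$ and all Lipschitz nonincreasing $\chi:[0,+\infty[\,\to\,]0,+\infty[$ vanishing at infinity.
\end{lem}
\begin{proof}
Let $\zeta_R(x)=x1_{B_R}(x)$. By Lemma \ref{free}, moving $x$ to $x-\zeta_R(x)$ does not decrease $J$. We integrate this inequality against $|\chi'(R)|\,dR$ and add \eqref{inner} for the field $\zeta(x)=\chi(|x|)x=\int_0^\infty\zeta_R(x)|\chi'(R)|\,dR$. With $z=x-y$ and $z_R=\zeta_R(x)-\zeta_R(y)$, the result is
$$\frac12\int\chi(|x|)|x|^2d\nu+\iint\!\int_0^\infty\!\big[k(z-z_R)-k(z)+\nabla k(z)\cdot z_R\big]|\chi'(R)|\,dR\geq0.$$
The term $V(|z|^2)$ contributes at most $C(|\zeta_R(x)|^2+|\zeta_R(y)|^2)$ to the bracket. If $|x|\leq|y|$ and $x\neq y$, the contribution of $|z|^a$ is $0$ for $R\leq|x|$ and $-(1-a)|z|^a$ for $R>|y|$. For $|x|<R\leq|y|$ it is
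\begin{equation}\label{breg}
|y|^a-|z|^a+a|z|^{a-2}z\cdot x=|y|^a\,\Theta\big(|x|^2/|y|^2,|z|^2/|y|^2\big),
\end{equation}
because $2z\cdot x=|z|^2+|x|^2-|y|^2$. Integrating in $R$ gives the claim.
\end{proof}

We will use two elementary bounds on $\Theta$.

\begin{lem}\label{pointwise}
Let $0\leq t<1$ and $u>0$. Then
\begin{equation}\label{pw1}
(1-t)\Theta(t,u)\leq\alpha t\min(1,u^\alpha).
\end{equation}
If moreover $0<b<\alpha$, $c_b=\alpha b(\alpha-b)$, $0<\tau\leq1$ and $t\leq\tau$, then
\begin{equation}\label{pw2}
\Big(\frac1\tau-1\Big)\Theta(t,u)-bu^\alpha\leq(1-\tau)^\alpha\Big(\frac{\alpha t}\tau-b-c_b\tau\Big).
\end{equation}
\end{lem}
\begin{proof}
For $L>0$, $b\geq0$ and $j=b/(1-\alpha)$, the function $u\mapsto L\Theta(t,u)-bu^\alpha$ is maximal at $u_*=(1-t)L/(L+j)$, with value
$$Z(t)=L-(L+j)^{1-\alpha}L^\alpha(1-t)^\alpha.$$
The choice $b=0$ gives $\Theta\leq1-(1-t)^\alpha\leq\alpha t/(1-t)$. If $t>0$, the choice $b=\alpha$, $L=(1-t)/t$ gives $Z(t)=L[1-(1+j/L)^{1-\alpha}(1+1/L)^{-\alpha}]$. This is nonpositive, since $j=\alpha/(1-\alpha)\leq1$ and so $(1+1/L)^j\leq1+j/L$. Hence \eqref{pw1} holds.

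In \eqref{pw2} we may assume $\tau<1$. Take $L=1/\tau-1$. The function $Z$ is convex and the right hand side is affine in $t$, so it suffices to compare them at $t=0$ and $t=\tau$. We have $j\geq b$, $1-j\geq\alpha-b$ and
$$\frac L{L+j}=\frac{1-\tau}{1-(1-j)\tau}\leq1-j\tau.$$
By concavity $(L+j)^{1-\alpha}-L^{1-\alpha}\geq b(L+j)^{-\alpha}$, and therefore
$$Z(0)\leq-b\Big(\frac L{L+j}\Big)^\alpha\leq-b(1-\tau)^\alpha\big(1+\alpha(1-j)\tau\big)\leq-(1-\tau)^\alpha(b+c_b\tau).$$
At $t=\tau$, inequality \eqref{pw1} gives $L\Theta\leq\alpha u^\alpha$. Thus
$$Z(\tau)\leq(\alpha-b)u_*^\alpha\leq(\alpha-b)(1-\tau)^\alpha(1-\alpha j\tau)\leq(1-\tau)^\alpha(\alpha-b-c_b\tau),$$
which ends the proof.
\end{proof}

We now come to the points which are not atoms. For the larger exponents we use Lemma \ref{collapse} with a weight built from $\nu$ itself.

\begin{lem}\label{largea}
Let $2/(d+1)<a<1$, $\nu\in\scal_M$ and $\nu(\{x_0\})=0$. Then $\liminf_{r\to0}r^\kappa h(x_0,r)=0$.
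\end{lem}
\begin{proof}
Take $x_0=0$ and suppose that $h(0,r)\geq c_0r^{-\kappa}$ for all small $r$, with $c_0>0$. Then $0\in\spt\nu$, and $m(t)=\nu(B_t)$ is positive, left continuous and tends to $0$ with $t$. In this proof $c$ and $C$ denote positive constants which may depend on $\nu$. Put
$$\beta=2-a-\kappa=\frac{d(1-a)}{d-1},\qquad\omega=\frac\kappa\beta,\qquad g(t)=\int_{\{|y|\geq t\}}|y|^{a-2}\,d\nu.$$
The assumption on $a$ means $\omega>1$. We also have $\alpha/\omega\leq1-a$, since this is equivalent to $(d-2)(2-a)\geq0$.

For all $r,t>0$ we have $h(0,r)\leq m(t)r^{a-2}+g(t)$. The choice $r^\beta=2m(t)/c_0$ yields
\begin{equation}\label{lower}
m(t)^\omega g(t)\geq c\qquad\text{for small }t.
\end{equation}

{\it Choice of the weight.} For small $\eta>0$ set
$$A=2(\omega+1),\qquad q=\omega-1-A\eta,\qquad b=(1-\eta)\frac\alpha\omega,\qquad p=\frac2{1+\eta}.$$
Then $b<\min(\alpha,1-a)$. We fix $\eta$ so small that $q>0$, $p-a>1$ and
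\begin{equation}\label{eta}
\alpha\tau^\eta-c_b\tau\leq(q+1)b\qquad\text{for all }\tau\in[0,1].
\end{equation}
This is possible. Indeed, as $\eta\to0$, the number $c_b$ has a positive limit and the right hand side is $\alpha(1-O(\eta))$, while the maximum of the left hand side is at most
$$\alpha(\alpha\eta/c_b)^{\eta/(1-\eta)}=\alpha\big(1-(1+o(1))\,\eta\log(1/\eta)\big).$$
Define
$$\psi(r)=r^2\inf_{0<t\leq r}\frac{m(t)^q}{t^2}=\inf_{0<l\leq1}\frac{m(lr)^q}{l^2},\qquad\chi(r)=\Big(\frac{\psi(r)}{r^2}\Big)^{1/(1+\eta)}.$$
The function $\psi$ is nondecreasing, $\psi/r^2$ is nonincreasing, and $\psi\leq m^q\leq1$. From \eqref{lower} and $g(t)\leq t^{a-2}$ we get $m(t)^q\geq m(t)^\omega\geq ct^{2-a}$ for small $t$. So $\chi$ is positive, nonincreasing and locally Lipschitz, with $|\chi'|\leq p\chi/r$, $\chi(0^+)=+\infty$ and $\psi r^{-p}\leq\chi\leq r^{-p}$. In particular Lemma \ref{collapse} applies to $\chi_n=\min(\chi,n)$.

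For $r>0$ let $r_*\in\,]0,r]$ be the smallest radius with $\chi(r_*)=\chi(r)$. A minimizing sequence for $m(t)^q/t^2$ on $]0,r_*]$ must tend to $r_*$. By left continuity,
\begin{equation}\label{record}
\psi(r_*)=m(r_*)^q,\qquad\psi(r)=m(r_*)^q(r/r_*)^2.
\end{equation}

{\it An energy bound.} Let
$$\tilde Q(x,y)=Q_{\chi_n}(x,y)+(1-a-b)\,\chi_n(\max(|x|,|y|))\,|x-y|^a.$$
We claim that $\iint\tilde Q\leq0$. Fix $y$ with $r=|y|>0$. If $r_*\leq|x|\leq r$, then $\tilde Q(x,y)=-b\chi_n(r)|x-y|^a\leq0$. By symmetry it is thus enough to prove $\int_{B_{r_*}}\tilde Q(x,y)\,\nu(dx)\leq0$.

For $0<|x|<r_*$ put
$$t=\frac{|x|^2}{r^2},\qquad\tau=\frac{\chi_n(r)}{\chi_n(|x|)},\qquad\Psi=\Big(\frac{m(|x|)}{m(r_*)}\Big)^q.$$
We have $\chi(r)/\chi(|x|)\leq\tau\leq1$ and, by \eqref{record}, $\psi(|x|)/\psi(r)\leq\Psi\leq1$. The definition of $\chi$ then gives $t\leq\tau^{1+\eta}\Psi\leq\tau$. By \eqref{eta},
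$$\alpha t/\tau-c_b\tau\leq\Psi(\alpha\tau^\eta-c_b\tau)\leq(q+1)b\Psi,$$
and \eqref{pw2} yields
$$\tilde Q(x,y)\leq b\,\chi_n(r)\,r^a\,(1-\tau)^\alpha\big((q+1)\Psi-1\big).$$
The factor $(1-\tau)^\alpha$ is a nonnegative, continuous and nonincreasing function of $|x|$. Its strict superlevel sets in $B_{r_*}$ are therefore balls $B_l$ with $l\leq r_*$. As $m$ is the left continuous distribution function of $|x|$, on each of them
$$\int_{B_l}(q+1)\Psi\,d\nu\leq\frac{m(l)^{q+1}}{m(r_*)^q}\leq\nu(B_l).$$
The claim follows by integrating over the levels.

With Lemma \ref{collapse} we obtain
$$(1-a-b)\iint\chi_n(\max(|x|,|y|))\,|x-y|^a\leq\Lambda D^{2-p}.$$
Let $n\to\infty$ and keep only the pairs with $|x|<|y|/2$. Since $m(r/2)^q\geq\psi(r/2)\geq\psi(r)/4$, we get
\begin{equation}\label{energy}
\int\psi(|y|)^{1+1/q}\,|y|^{a-p}\,d\nu<+\infty.
\end{equation}

{\it Conclusion.} Let $r$ be small. Restricting \eqref{energy} to $|y|\geq r_*$ and using \eqref{record}, we find $m(r_*)^{q+1}r_*^{2-p}g(r_*)\leq C$. By \eqref{lower} this implies $m(r_*)^{A\eta}\geq cr_*^{2-p}\geq cr_*^{2\eta}$, that is $m(r_*)\geq cr_*^{2/A}$. Since $q\leq A$, \eqref{record} gives $\psi(r)\geq cr^{2q/A}$. In particular $m(r)\geq cr^{2/A}$ for all small $r$. On the other hand, the same bound on $\psi$, inserted in \eqref{energy}, shows that $|y|^{-\ell}$ is $\nu$-integrable, where
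$$\ell=p-a-\frac{2(q+1)}A>1-\frac{2\omega}A=\frac2A.$$
Hence $m(r)\leq Cr^\ell$, a contradiction.
\end{proof}

For the smaller exponents we use a power weight, and we combine Lemma \ref{collapse} with condition \eqref{first} at the center of the balls.

\begin{lem}\label{smalla}
There is an absolute constant $a_0>0$ with the following property. Suppose that $d\geq3$ and $a\leq1/2$, or that $d=2$ and $a<a_0$. If $\nu\in\scal_M$ and $\nu(\{x_0\})=0$, then $\lim_{r\to0}r^\kappa h(x_0,r)=0$.
\end{lem}
\begin{proof}
We may assume $x_0=0\in\spt\nu$, and we require $a_0\leq1/3$. Put $\kappa_0=(1+a)/2$ if $d\geq3$ and $\kappa_0=a$ if $d=2$, so that $\kappa_0\leq\kappa$. Let $\beta=2-a-\kappa_0$ and $\theta=\beta-\kappa_0\in[0,2]$. For $\ve>0$ write $|x|_\ve=\max(|x|,\ve)$ and
$$I_\ve=\iint\max(|x|_\ve,|y|_\ve)^{-2\beta}.$$
It is enough to bound $I_\ve$ uniformly in $\ve$. Indeed $\max(|x|,|y|)^{-2\beta}$ is then integrable, so $\nu(B_r)=o(r^\beta)$, and \eqref{defh} gives $h(0,r)=o(r^{-\kappa_0})$.

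By \eqref{first} we have $\Phi(x)+\Phi(-x)\geq2\Phi(0)$. For $x\in\Omega$ this implies
$$\int E(x,y)\,\nu(dy)\geq-C|x|^2,\qquad E(x,y)=|x-y|^a+|x+y|^a-2|y|^a.$$
For $0\leq\delta\leq\ve$ let $\chi(|x|)=|x|_\delta^{-2}|x|_\ve^{-\theta}$ and
$$P_\delta(x,y)=Q_\chi(x,y)+\eta\big[\chi(|x|)E(x,y)+\chi(|y|)E(y,x)\big],\qquad\eta=\frac{1-a}6.$$
For $\delta>0$, Lemma \ref{collapse} and the last inequality give
\begin{equation}\label{Plower}
\iint P_\delta\geq-C\int|x|_\ve^{-\theta}\,d\nu\geq-C\big(1+\sqrt{I_\ve}\big),
\end{equation}
with constants independent of $\delta$ and $\ve$. In the second step we used $\nu(\{|x|_\ve\leq t\})\leq\sqrt{I_\ve}\,t^\beta$ and $\theta<\beta$.

{\it A pointwise bound.} Let $0<|x|\leq|y|$ and set
$$s=\frac{|x|}{|y|},\quad\sigma=\Big(\frac{|y|_\ve}{|x|_\ve}\Big)^\theta,\quad L=\frac{\chi(|x|)}{\chi(|y|)}-1,\quad X_\pm=\frac{|x\pm y|^a}{|y|^a},\quad Y=\min(X_-,1).$$
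Then $1\leq\sigma\leq s^{-\theta}$ and $0\leq L\leq\sigma s^{-2}-1$. We can write $P_\delta=\chi(|y|)|y|^a(R_1+R_2)$, with
\begin{align*}
R_1&=L\big[\Theta(s^2,|x-y|^2/|y|^2)+\eta(X_-+X_+-2)\big],\\
R_2&=-(1-a)X_-+2\eta(X_-+X_+-1-s^a),
\end{align*}
where $R_1=0$ if $s=1$. From $X_+\leq(1+s)^a\leq1+as^a$ and $s^a\geq1-Y$ we get
\begin{equation}\label{R2}
R_2\leq-\frac23(1-a)Y-\frac13(1-a)^2(1-Y).
\end{equation}
By concavity $X_-+X_+-2\leq2(1+s^2)^\alpha-2\leq as^2$. Moreover $\sigma-1\leq\frac\theta2(s^{-2}-1)$, which means $\sigma-s^2\leq(\sigma+\frac\theta2)(1-s^2)$. So \eqref{pw1} gives
\begin{equation}\label{R1}
R_1\leq\alpha\Big(\sigma+\frac\theta2\Big)Y+\eta a\sigma\leq(\alpha+\eta a)\sigma+\frac{\alpha\theta}2Y-\alpha(1-Y).
\end{equation}
Therefore $R_1+R_2\leq c_2\sigma-c_1$, where
$$c_1=\min\Big(\frac{2(1-a)}3-\frac{a\theta}4,\ \frac a2+\frac{(1-a)^2}3\Big),\qquad c_2=\alpha+\eta a=\frac{a(4-a)}6.$$
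If $d\geq3$, then $\theta=1-2a$ and $\beta/\kappa_0=3(1-a)/(1+a)\geq1$, and a computation shows that
\begin{equation}\label{gap}
c_1-\frac\beta{\kappa_0}c_2=\min\Big(\frac{8-27a+25a^2}{12(1+a)},\ \frac{2-11a+16a^2-a^3}{6(1+a)}\Big)>0.
\end{equation}
For the sign, note that $a^3\leq a^2/2$ and that both $8-27a+25a^2$ and $2-11a+\frac{31}2a^2$ have negative discriminant. If $d=2$, we take $a_0$ so small that $c_1>c_2$.

In both cases $P_\delta\leq0$ when $|x|\leq|y|\leq\ve$, because $\sigma=1$ there. Elsewhere $P_\delta$ is bounded above uniformly in $\delta$. Since $\nu(\{0\})=0$, we have $P_\delta\to P_0$ almost everywhere, and by Fatou's lemma \eqref{Plower} also holds for $\delta=0$. It remains to prove
\begin{equation}\label{Pupper}
\iint P_0\leq-cI_\ve\qquad\text{with $c>0$ independent of $\ve$.}
\end{equation}
From now on $\delta=0$. Then $\chi(|y|)|y|^a\geq|y|_\ve^{-2\beta}$, with equality for $|y|\geq\ve$.

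{\it A Hardy inequality.} For $\ell>0$ define
$$N_\ell(x,y)=(|x|_\ve|y|_\ve)^{-\beta}\exp\big(-\ell\,\big|\log|x|_\ve-\log|y|_\ve\big|\big).$$
If $|x|\leq|y|$, then $N_\beta=|y|_\ve^{-2\beta}$ and $N_{\kappa_0}=\sigma N_\beta$. The Fourier representation of $t\mapsto\exp(-\ell|t|)$ gives, for every bounded complex Borel function $f$,
\begin{equation}\label{fourier}
\ell\iint N_\ell(x,y)f(x)\overline{f(y)}=\frac1\pi\int_\R\frac{\ell^2}{\ell^2+t^2}\Big|\int|x|_\ve^{-\beta+it}f\,d\nu\Big|^2dt.
\end{equation}
The right hand side is nonnegative and nondecreasing in $\ell$. With $f=1$ we deduce
\begin{equation}\label{hardy}
\iint N_\ell\leq\frac\beta\ell\,I_\ve\qquad\text{for }0<\ell\leq\beta.
\end{equation}
Our pointwise bound says $P_0\leq c_2N_{\kappa_0}-c_1N_\beta$. For $d\geq3$, \eqref{Pupper} now follows from \eqref{hardy} and \eqref{gap}.

{\it The planar case.} Here we also use the angle $\vartheta$ between $x$ and $y$. Let
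$$\Pi=1-(2-a)\cos^2\vartheta=\alpha-(1-\alpha)\cos2\vartheta.$$
We claim that $R_1\leq c_2\sigma\Pi+C_1a\sigma s$ for an absolute constant $C_1$. If $s\geq1/2$, this is because $R_1\leq2a\sigma$ by \eqref{R1}, and $|c_2\Pi|\leq a$. If $s<1/2$, we use \eqref{breg} and Taylor's formula. The third derivatives of $|z|^a$ are $O(a)$ on $|z|\geq1/2$, so the bracket in $R_1$ equals $c_2s^2\Pi+O(as^3)$. The claim follows since now $L=\sigma s^{-2}-1$.

For $a_0$ small, \eqref{R2} gives $R_2\leq-1/4$, and also $c_2+C_1a<1/4$. As $s\leq|x|_\ve/|y|_\ve$, we obtain
$$R_1+R_2\leq-\frac14+c_2\sigma\Pi+C_1a\sigma\frac{|x|_\ve}{|y|_\ve},$$
and the right hand side is negative for $|y|<\ve$. Hence
$$P_0\leq-\frac14N_\beta+c_2\big(\alpha-(1-\alpha)\cos2\vartheta\big)N_{a}+C_1aN_{a+1}.$$
Formula \eqref{fourier} with $f(x)=\exp(2i\arg x)$ shows that $\iint N_a\cos2\vartheta\geq0$. Since $a+1\leq\beta\leq2$ and $c_2\leq a$, \eqref{hardy} gives $\iint P_0\leq-(\frac14-a-2C_1a)I_\ve$. This is \eqref{Pupper} if $a_0$ is small enough.
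\end{proof}

The last lemma says that atoms are isolated and that they persist in nearby minimizers.

\begin{lem}\label{atoms}
Let $\nu\in\scal_M$ and $m_0=\nu(\{x_0\})>0$. There are $r>0$ and a neighbourhood of $\nu$ in $\scal_M$ such that the restriction to $B_r(x_0)$ of any measure in this neighbourhood is a single atom, of mass at least $m_0/2$.
\end{lem}
\begin{proof}
Take $x_0=0$. The quotient $(|x-y|^a-|y|^a)/|x|^a$ is bounded by $1$ in absolute value. It equals $1$ for $y=0$, and for $y\neq0$ it tends to $0$ with $x$. By dominated convergence
$$\Phi(x)-\Phi(0)=(2\lambda m_0+o(1))|x|^a.$$
We fix $r$ such that $\Phi(x)-\Phi(0)>D|x|$ for $0<|x|\leq2r$.

Let $\nu_n\deb\nu$ in $\scal_M$. It suffices to prove the conclusion for $\nu_n$ with $n$ large. The corresponding functions $\Phi_n$ converge to $\Phi$ locally uniformly, and \eqref{first} gives $\Phi_n(x)-\Phi_n(0)\leq D|x|$ on $\spt\nu_n$. Therefore $\spt\nu_n\cap\overline{B_{2r}}\subset B_{\delta_n}$ with $\delta_n\to0$. For large $n$ the measure $\sigma_n=\nu_n|_{B_r}$ has mass at least $m_0/2$. Let $z_n$ be its barycenter. We apply \eqref{inner} to $\nu_n$, with a field equal to $x-z_n$ on $B_r$ and to $0$ outside $B_{2r}$. Since $\nabla k$ is bounded on $\{r\leq|z|\leq D\}$, we get
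$$a\lambda\iint|x-y|^a\,d\sigma_nd\sigma_n\leq C\int|x-z_n|\,d\sigma_n\leq\frac{2C}{m_0}\iint|x-y|\,d\sigma_nd\sigma_n,$$
with $C$ independent of $n$. In the last integral $|x-y|\leq(2\delta_n)^{1-a}|x-y|^a$. So for large $n$ all these integrals vanish, and $\sigma_n$ is concentrated at one point.
\end{proof}

The main result now follows by compactness.

\begin{teo}\label{princ}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, and let $k$ be given by \eqref{kernel} with $0<a<1$. Suppose that $d\geq3$, or that $d=2$ and $a\notin[a_0,2/3]$. For every $M$ there is a constant $C=C(\Omega,k,M)$ such that, for any $\mu\in\pical(\Omega)$ with $\mu\leq M\lcal^d$, the functional $\F^\mu$ has minimizers and each of them has the form
$$\nu=\sum_{i=1}^Nm_i\delta_{x_i}+v\cdot\lcal^d,\qquad0\leq N\leq C,\quad m_i\geq\frac1C,\quad\|v\|_{L^\infty}\leq C.$$
Moreover $\spt\nu\cap B_{1/C}(x_i)=\{x_i\}$ for every $i$.
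\end{teo}
\begin{proof}
Fix $(\nu,x)\in\scal_M\times\Omega$. We claim that there are an open neighbourhood $\mathcal U$ of $\nu$ in $\scal_M$, a radius $\rho>0$ and a constant $C$ such that, for every $\nu'\in\mathcal U$, the restriction of $\nu'$ to $B_{2\rho}(x)$ either is a single atom of mass at least $1/C$ or has a density bounded by $C$.

If $\nu(\{x\})>0$ this is Lemma \ref{atoms}. Otherwise one of Lemmas \ref{largea} and \ref{smalla} applies, because $2/(d+1)\leq1/2$ for $d\geq3$. Thus \eqref{small} holds at $(\nu,x)$ for some $r\leq1$. For this fixed $r$ the quantity $H(x,r)$ is jointly continuous in $\nu$ and $x$, so \eqref{small} holds in a neighbourhood of $(\nu,x)$. The claim follows from Lemma \ref{epsreg}.

Finitely many of the sets $\mathcal U\times B_\rho(x)$ cover the compact space $\scal_M\times\Omega$. Taking the smallest radius and the largest constant, we obtain the bounds on $v$, on the masses and on the vacuum around the atoms. The bound on $N$ follows from $\sum_im_i\leq1$.
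\end{proof}

\begin{cor}
Let $f$ be $C^1$, strictly convex and superlinear, with $f(0)=0$. Let $F(\mu)=\int_\Omega f(u)\,d\lcal^d$ if $\mu=u\cdot\lcal^d$, and $F(\mu)=+\infty$ otherwise. Then $\F(\mu,\nu)=\F^\mu(\nu)+F(\mu)$ has minimizers on $\pical(\Omega)^2$. In each minimizing pair, $\nu$ has a bounded density if $k$ is as in Theorem \ref{bounded}, and it consists of finitely many isolated atoms and a bounded density if $k$ and $d$ are as in Theorem \ref{princ}.
\end{cor}
\begin{proof}
Existence comes from lower semicontinuity and compactness. By \cite{ButSan}, for any $\nu\in\pical(\Omega)$ the minimizer of $\frac12W_2^2(\cdot,\nu)+F$ has a density which is continuous on $\Omega$. So, as in \cite{San}, the second component of a minimizing pair belongs to some $\scal_M$, and the two theorems apply.
\end{proof}

\section{Two Explicit Examples}\label{sec5}

In this section $k(z)=\lambda|z|^a$ and $d\geq2$. The first example shows that atoms do occur as soon as $a\leq1$. For $a=1$ it is contained in \cite{DunMou}.

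\begin{teo}\label{dirac}
If $0<a\leq1$ and $2\lambda\geq D^{2-a}$, the only minimizer of $\F^\mu$ is the Dirac mass at the barycenter of $\mu$.
\end{teo}
\begin{proof}
Put the barycenter at the origin. For any $\nu\in\pical(\Omega)$, with optimal plan $\gamma$,
$$\int x\cdot\xi\,d\gamma=\frac12\iint(x-x')\cdot(\xi-\xi')\,d\gamma\,d\gamma\leq\frac{D^{2-a}}2\iint|x-y|^a\leq G(\nu).$$
Hence $\F^\mu(\nu)-\F^\mu(\delta_0)=\frac12\int|x|^2d\nu-\int x\cdot\xi\,d\gamma+G(\nu)\geq\frac12\int|x|^2d\nu$.
\end{proof}

\begin{rem}
The function $\Delta|z|=(d-1)/|z|$ belongs to weak $L^d$. So in Theorem \ref{bounded} the space $L^d$ can be replaced neither by weak $L^d$ nor by any $L^p$ with $p<d$. Together with Remark \ref{critical}, the example also shows that neither of the two terms in Theorem \ref{princ} can be dropped.
\end{rem}

The second example shows that Theorem \ref{princ} is false for solutions of the first order condition, that is for Cournot-Nash equilibria.

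\begin{teo}\label{equil}
Let $0<a<1$, $\Omega=\overline{B_2}$, and let $\nu$ be the probability measure with density proportional to $|x|^{-d\kappa}1_{B_1}(x)$. If $\lambda$ is small, there are $\mu\in\pical(\Omega)$ with bounded density and an optimal plan $\gamma$ between $\nu$ and $\mu$ for which \eqref{first} holds.
\end{teo}
\begin{proof}
Notice that $0<\kappa<1$ and $d-d\kappa+a-2=-\kappa$. The function $u=|\cdot|^a*\nu$ is radial. Its Laplacian $f=a(d+a-2)|\cdot|^{a-2}*\nu$ is positive, continuous outside the origin and vanishes at infinity. By scaling, $f(r)=(c+o(1))r^{-\kappa}$ as $r\to0$, with $c>0$. From $u'(r)=r^{1-d}\int_0^rf(t)t^{d-1}dt$ and $u''=f-(d-1)u'/r$ we get
$$\frac{u'(r)}r=\frac{c+o(1)}{d-\kappa}\,r^{-\kappa},\qquad u''(r)=\frac{c(1-\kappa)+o(1)}{d-\kappa}\,r^{-\kappa}.$$
Both functions are bounded outside any neighbourhood of the origin. So, for small $\lambda$, the function $\Phi=\frac12|x|^2+2\lambda u$ is $C^1$ and strictly convex on $\R^d$, with $\nabla\Phi(B_1)\subset B_2$ and $\det D^2\Phi\geq c'|x|^{-d\kappa}$ on $B_1\setminus\{0\}$ for some $c'>0$. By a change of variables $\mu=(\nabla\Phi)_\sharp\nu$ has a bounded density. By convexity the plan $\gamma=(id\times\nabla\Phi)_\sharp\nu$ is optimal and satisfies \eqref{first}.
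\end{proof}

\begin{rem}
In this example $r^\kappa h(0,r)$ has a finite positive limit, so the exponent $\kappa$ in Lemma \ref{epsreg} cannot be increased. In the range of Theorem \ref{princ} this equilibrium is not a minimizer. The restriction on $a$ in the plane comes only from Lemmas \ref{largea} and \ref{smalla}. To remove it, it would be enough to show that $\liminf_{r\to0}r^ah(x,r)=0$ at every point which is not an atom, also for $a_0\leq a\leq2/3$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BCLR} D. Balagu\'e, J. A. Carrillo, T. Laurent and G. Raoul, Dimensionality of local minimizers of the interaction energy, {\it Arch. Ration. Mech. Anal.} 209 (2013).

\bibitem{BlaCar} A. Blanchet and G. Carlier, Remarks on existence and uniqueness of Cournot-Nash equilibria in the non-potential case, arXiv:1405.1354.

\bibitem{BreKat} H. Brezis and T. Kato, Remarks on the Schr\"odinger operator with singular complex potentials, {\it J. Math. Pures Appl.} 58 (1979).

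\bibitem{ButSan} G. Buttazzo and F. Santambrogio, A model for the optimal planning of an urban area, {\it SIAM J. Math. Anal.} 37 (2005).

\bibitem{CarSan} G. Carlier and F. Santambrogio, A variational model for urban planning with traffic congestion, {\it ESAIM Control Optim. Calc. Var.} 11 (2005).

\bibitem{CFP} J. A. Carrillo, A. Figalli and F. S. Patacchini, Geometry of minimizers for the interaction energy with mildly repulsive potentials, arXiv:1607.08660.

\bibitem{CarrSan} J. A. Carrillo and F. Santambrogio, $L^\infty$ estimates for the JKO scheme in parabolic-elliptic Keller-Segel systems, arXiv:1709.04201.

\bibitem{DiMSan} S. Di Marino and F. Santambrogio, JKO estimates in linear and non-linear Fokker-Planck equations, and Keller-Segel: $L^p$ and Sobolev bounds, arXiv:1911.10999.

\bibitem{DunMou} A. Dunlap and J.-C. Mourrat, Sum-of-norms clustering does not separate nearby balls, {\it J. Mach. Learn. Res.} 25 (2024), arXiv:2104.13753.

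\bibitem{San} F. Santambrogio, Transport and concentration problems with interaction effects, {\it J. Global Optim.} 38 (2007).

\bibitem{villani} C. Villani, {\it Topics in Optimal Transportation}, Graduate Studies in Mathematics 58, AMS, 2003.

\end{thebibliography}

\end{document}
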